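# Detecting an Unseen Source Without Labels: Exact False-Alarm Control and First-Order Optimal Delay under Ergodic Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of attack prompts may switch among $K$ sources, and a monitor should raise an alarm only when a further source appears. Qian et al. (2026) calibrate such a monitor on labeled samples and ask what happens as online data accumulate. This paper studies a detector that knows only $K$, with no labels and no model. For independent prompts on any standard Borel space, we construct two detectors. Under all sources and all fixed switching schedules, the first alarms with probability at most $\alpha$ per step. For small $\alpha$, the decisions of the second are exactly i.i.d. Bernoulli$(\alpha)$.

Suppose that the schedule is stationary and ergodic, and that an i.i.d. new source $Q$ starts after at least $\log^3(1/\alpha)$ steps. We determine the optimal delay under each guarantee, to first order in probability as $\alpha\to0$, and show that the two detectors attain it. The optimal rates are Kullback–Leibler distances from $Q$ to two sets, one defined by a nonnegative-rank condition and the other by a rank condition. They agree for $K\le2$. For $K=3$, a new source can be detectable and yet invisible to every exact detector. For Gaussian sources with a common covariance, affinely independent means and mean dwell times above two, both detectors match an oracle that knows all the distributions. We also prove a finite-sample limit on the total sensitivity of exact, independent multi-source $p$-values.

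## 1 INTRODUCTION

Jailbreak attacks on large language models come from a changing population of methods. Qian et al. (2026) model each method as a *source*, that is, a distribution of prompt representations. They seek a sequential test that ignores switches among $K$ sources and detects any other source. Their detector, Persist-3, compares a recent window with a frozen labeled sample from each source. Its false-alarm bound excludes windows that contain a switch, and its power bound has no matching converse. They leave open its behavior as more online data arrive.

For one source, the use of online data is well understood. Ranking each observation among its predecessors gives exactly i.i.d. uniform $p$-values, whatever the source is (Vovk et al., 2005). Detectors built on these ranks can attain the optimal first-order delay (Bhattacharyya and Ramdas, 2026).

With several sources, there are three obstacles. First, online prompts have no labels, so they cannot be added to any source's calibration sample. Second, a switching stream is not exchangeable, so its ranks are not uniform. Third, unlabeled data need not identify the sources, however long the stream is. We therefore ask:

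> *Can a detector that knows only the number of sources calibrate itself on the unlabeled stream, can it do so exactly, and what is the smallest possible delay?*

Our starting point is that among any $K+1$ prompts, two share a source. Hence the determinant of their $(K+1)$-dimensional feature vectors has mean zero, even though we do not know which two they are. The main difficulty is to turn this identity into a bounded bet that keeps its exact mean and loses no information to first order.

The paper makes three contributions.

- **Calibration without labels.** For independent prompts from at most $K$ unknown sources, with any fixed schedule, Hull-$K$ has false-alarm probability at most $\alpha$ at each step. For small $\alpha$, the run length of Det-$K$ is exactly geometric with mean $1/\alpha$ (Theorem 4.2).
- **Optimal delay.** For stationary ergodic schedules and a sufficiently late change, we find the optimal first-order delay under each guarantee. The two detectors attain it for all sources and all $Q$ (Theorem 4.3). We give conditions under which exactness and the lack of labels cost nothing, and an example in which exactness prevents detection (Corollary 4.4).
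- **A limit on exact $p$-values.** For $K\ge2$ and finite $\chi^2$-divergences, exact and pairwise independent $p$-values have a limited budget. Their total squared sensitivity at the times of one source is at most a constant times the number of prompts from any other source (Theorem 4.6).

## 2 Related Work

The closest delay results concern one unknown pre-change law. Saha and Ramdas (2026) minimize an e-detector over candidate laws, and Bhattacharyya and Ramdas (2026) use conformal martingales. Both obtain the rate $\mathrm{KL}(Q\Vert P_1)$, under run-length or global false-alarm criteria, and our two rates reduce to it for $K=1$. Hull-$K$ borrows the minimization of Saha and Ramdas and a compactness argument in the style of Ram and Ramdas (2026). For known sources that switch arbitrarily, the distance to their convex hull is the classical testing exponent (see Brandão et al., 2013). Our lower bound uses the change of measure of Lai (1998).

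On the conformal side, Lardy and Pérez-Ortiz (2024) obtain exact online $p$-values under group invariance, which the switching null lacks. Yang and Jin (2026) obtain conservative multi-source coverage from labeled samples. Zhang et al. (2024) show that, for *known* sources, an exact $p$-value with power against $Q$ exists if and only if $Q$ lies outside their span. Here the sources are unknown and unlabeled, and the whole sequence of decisions is exact.

Several ingredients have earlier relatives:

- rank bounds and partial identification for mixtures (Kasahara and Shimotsu, 2014; Henry et al., 2014);
- unbiased determinants (Kong, 2020), and similar tests built from polynomial constraints (Wijsman, 1958);
- irreducibility conditions in novelty detection (Blanchard et al., 2010);
- rationing of observations in change detection (Banerjee and Veeravalli, 2013);
- duality between e-values and reverse information projections (Larsson et al., 2025), of which Lemma A.1 is a version.

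Our example for $K=3$ adapts the standard matrix of rank three and nonnegative rank four (see Cohen and Rothblum, 1993).

## 3 Method

This section states the problem (Section 3.1), defines Hull-$K$ (Section 3.2), and builds Det-$K$ in three steps (Sections 3.3 to 3.5).

### 3.1 Problem formulation

**Data.** The prompts $X_1,X_2,\ldots$ take values in a standard Borel space $\mathcal X$. By Kuratowski's isomorphism theorem, we may fix a compact metrizable topology with the same Borel sets. Continuity always refers to this topology. The set $\mathcal P$ of probability measures is then weakly compact. We write $\mu h=\int h\,d\mu$ and $X_{a:b}=(X_a,\ldots,X_b)$.

**Null hypothesis.** For $\mathbf R=(R_1,\ldots,R_K)\in\mathcal P^K$ and a finite or infinite sequence $s$ in $[K]$, let $\mathbf R_s=\bigotimes_tR_{s_t}$. A *null law* is any law of this form. Neither $\mathbf R$ nor the schedule $s$ is known, and there is no minimum dwell time.

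**Two guarantees.** A detector computes $D_t\in\{0,1\}$ from $X_{1:t}$ and independent randomness. As in the analysis of Qian et al., it keeps running after an alarm.

- It is *valid* if $\mathbb P\{D_t=1\}\le\alpha$ for every $t$ under every null law.
- It is *exact* if $D_1,D_2,\ldots$ are i.i.d. Bernoulli$(\alpha)$ under every null law.

Thresholding i.i.d. uniform $p$-values at $\alpha$ gives an exact detector. Conversely, an exact detector gives such $p$-values: draw $p_t$ uniformly from $[0,\alpha]$ if $D_t=1$, and from $(\alpha,1]$ otherwise.

**Constants.** Throughout,
$$
L=\log(1/\alpha),\quad n=\lceil L^2\rceil,\quad \ell=\lceil\sqrt L\rceil,\quad N=\lfloor L^3\rfloor,\quad \Lambda=\log L .
$$
Det-$K$ is defined for $\alpha\le\alpha_0$. Here $\alpha_0$ is an absolute constant below which
$$
\Lambda\ge1,\qquad \alpha L^4<1,\qquad n\Lambda\le L^3,\qquad n+(2n+2\ell+4)\ell\le N. \tag{1}
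$$

### 3.2 Evidence against every family of $K$ sources

Fix continuous functions $b_j:\mathcal X^{r_j}\to(0,\infty)$, $j\ge1$, with $b_1\equiv1$. Choose them so that, for each $r$, they include a uniformly dense subset of the positive continuous functions on $\mathcal X^r$. For finite strings $x=x_{1:m}$ and $y$, define
$$
E^{\mathbf R}(x)=\sum_{j\ge1}2^{-j}\prod_{t=1}^{m-r_j+1}\left(\frac{b_j(x_{t:t+r_j-1})}{\max_{s\in[K]^{r_j}}\mathbf R_sb_j}\right)^{1/r_j},
\qquad
G(x,y)=\inf_{\mathbf R\in\mathcal P^K}E^{\mathbf R}(x)E^{\mathbf R}(y). \tag{2}
$$
The function $G$ is lower semicontinuous, hence measurable, since it minimizes a jointly lower semicontinuous function over a compact set.

**Hull-$K$** sets $D_t=1$ if and only if $t\ge2n$ and
$$
\max_{1\le d\le n}G\big(X_{t-d-n+1:t-d},\,X_{t-d+1:t}\big)\ge n/\alpha .
$$
The older string excludes families that cannot explain the past. The newer string tests those that remain.

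### 3.3 Determinant bets

This subsection corrects a bet $1+g(X)$ so that its mean is exactly one under every null law.

**The correction.** Fix $B\ge1$, $\epsilon\in(0,1/2]$, and measurable $f:\mathcal X\to[-B,B]^K$ and $g:\mathcal X\to(-1,B]$. Put $\phi=(f,g)$. Take reference points $x_1,\ldots,x_m$ and weights $w_1,\ldots,w_m\in[-B,B]^K$. For $J\subseteq[m]$, let
$$
F_J=\frac1m\sum_{i\in J}w_i\,\phi(x_i)^\top\in\mathbb R^{K\times(K+1)},
\qquad
\Delta_J(y)=\det\begin{pmatrix}F_J\\ \phi(y)^\top\end{pmatrix}.
$$
If $F_{[m]}$ is close to $(I_K,0)$, then $\Delta_{[m]}$ is close to $g$. Otherwise we want to switch the bet off, using the cutoff
$$
\omega(F)=\min\big\{1,\ \big(2-\Vert F-(I_K,0)\Vert_{\max}/\epsilon\big)_+\big\}.
$$
Multiplying $\Delta_{[m]}$ by $\omega(F_{[m]})$ would create a bias. We therefore compute the cutoff for each small determinant from the points it does not use:
$$
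\Gamma(y)=\sum_{|J|=K}\omega(F_{[m]\setminus J})\,\Delta_J(y),
\qquad
e(y)=1+\frac{\Gamma(y)}{1+\delta}. \tag{3}
$$
Here $\delta=c_K\big(B\epsilon+B^{2K+3}/(m\epsilon)\big)$ and $c_K=2^KK(K+1)!$.

**Neighbors in place of labels.** A *probe* is a tuple $(r,w,f,g,\epsilon)$, where $w:\mathcal X^{2r}\to\mathbb R^K$, $f:\mathcal X\to\mathbb R^K$ and $g>-1$ are continuous, and $\epsilon\in(0,1/2]$. Its bound $B$ is the largest of $1$ and the sup norms of $2^{2r+1}w$, $f$ and $g$.

A *reference block* $H$ consists of $\ell$ consecutive prompts $x_1,\ldots,x_\ell$ and independent fair bits $\xi_1,\ldots,\xi_\ell$. Call $i$ *isolated* if $r<i\le\ell-r$, $\xi_i=1$, and $\xi_j=0$ whenever $0<|j-i|\le r$. Set
$$
w_i=2^{2r+1}\,w(x_{i-r:i-1},x_{i+1:i+r})
$$
for isolated $i$, and $w_i=0$ otherwise.

List as $\beta=1,2,\ldots$ the probes with rational $\epsilon$ and with $w,f,g$ in fixed countable uniformly dense sets. If probe $\beta$ has $1+B\le\Lambda$, let $e_\beta(H,y)$ be the bet (3) with $m=\ell$. Otherwise let $e_\beta\equiv1$. Given pairs $(H_i,Y_i)$, define the wealth
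$$
M_j=\sum_{\beta\ge1}2^{-\beta}\prod_{i=1}^je_\beta(H_i,Y_i),\qquad M_0=1. \tag{4}
$$

### 3.4 Exact confirmation

A *confirmation* makes the decisions for the next $n$ prompts $Y_1,\ldots,Y_n$. It uses $n+\ell$ earlier reference blocks $H_1,\ldots,H_n,H'_1,\ldots,H'_\ell$. Put $a_j=\alpha(1-\alpha)^{j-1}$.

1. Run (4) until $\sigma=\inf\{j\le n:M_j\ge1/(\alpha L^4)\}$, where $\inf\varnothing=\infty$.
2. If $\sigma+\ell\le n$, restart (4) on the pairs $(H'_i,Y_{\sigma+i})$, $i\le\ell$, and call the result $M'$. Let $C$ be the $(0,1)$-valued process that Lemma A.3 builds from $M'$, started at $C_0=a_{\sigma+\ell}M_\sigma/(1-1/L)$.
3. For $j\le n$, set $q_j=(1-1/L)C_\ell$ if $j=\sigma+\ell$, and $q_j=a_jM_{j\wedge\sigma}$ otherwise.
4. Draw an independent uniform $U$ and let $\tau=\inf\{j\le n:q_1+\cdots+q_j\ge U\}$. Output $0$ before $\tau$, output $1$ at $\tau$, and output independent Bernoulli$(\alpha)$ bits afterwards.

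Each $q_j$ is available at step $j$. It is a fair bet with initial stake $a_j$. Once the evidence is nearly sufficient, only the bet that expires $\ell$ steps later is continued.

### 3.5 Screening

A confirmation uses up its reference blocks, so it should be run rarely. Cut the stream into consecutive blocks $\mathsf X_1,\mathsf X_2,\ldots$ of length $\ell$. At the end of each odd block $i\ge5$, the screen *signals* if $G(\mathsf X_{i-4},\mathsf X_i)\ge L^4$.

**Det-$K$** starts a confirmation after a signal at time $t$, provided that $t\ge N$ and no confirmation was started during $(t-N,t)$. Its reference blocks are the $n+\ell$ most recent even blocks before $\mathsf X_{i-4}$. Outside confirmations, $D_t$ is an independent Bernoulli$(\alpha)$ bit.

## 4 Theoretical Results

This section treats false alarms (Section 4.1), the optimal delay (Sections 4.2 and 4.3), and the limit on exact $p$-values (Section 4.4). Appendix A states auxiliary results, and Appendix B contains all proofs. The following assumption is needed only for the delay.

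**Assumption 4.1 (Ergodic switching before the change).** The schedule $(S_t)_{t\in\mathbb Z}$ is a stationary ergodic process in $[K]$. Given the schedule, the variables $Z_t\sim P_{S_t}$ are independent. The stream has $X_t=Z_t$ for $1\le t\le\nu$. After time $\nu$, it is i.i.d. from $Q$ and independent of $Z$.

The laws $\mathbf P=(P_1,\ldots,P_K)$ and $Q$ are arbitrary, and no mixing rate is required. The delay is $T=\inf\{d\ge1:D_{\nu+d}=1\}$. If $\nu\alpha\to0$, a valid detector has no earlier alarm with probability tending to one.

### 4.1 False alarm control without labels

**Theorem 4.2 (Finite-sample validity and exactness).** Hull-$K$ is valid for every $\alpha\in(0,1)$. Det-$K$ is exact for every $\alpha\le\alpha_0$.

The proof is in Appendix B.4. Both guarantees cover the decisions made just after a switch. Exactness also holds if an attacker chooses each source after seeing the earlier decisions. Indeed, any given string of decisions has the same probability as under the fixed schedule that this string induces.

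### 4.2 Optimal detection delay

We need two notions of a law that could join the stream without raising the number of sources above $K$.

**Nonnegative rank.** Let $\mathcal I$ be the set of $\mathbf R\in\mathcal P^K$ such that, for every $m$, the law of $Z_{1:m}$ lies in $\operatorname{conv}\{\mathbf R_s:s\in[K]^m\}$. These are the families that could have produced the pre-change stream. Put
$$
\mathcal U=\bigcup_{\mathbf R\in\mathcal I}\operatorname{conv}(R_1,\ldots,R_K).
$$

**Rank.** For $r\ge1$ and bounded measurable $h$, define the signed measure
$$
\mu_h(A)=\mathbb E\big[h(Z_{-r:-1},Z_{1:r})\,\mathbb I\{Z_0\in A\}\big].
$$
These measures form a linear subspace $V$ of $\operatorname{span}(\mathbf P)$. Put
$$
\mathcal A=\{R\in\mathcal P:\dim(V+\mathbb RR)\le K\}.
$$
Thus $\mathcal A=\mathcal P\cap\operatorname{span}(\mathbf P)$ if $\dim V=K$, and $\mathcal A=\mathcal P$ otherwise.

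Every $\mathbf R\in\mathcal I$ satisfies $V\subseteq\operatorname{span}(\mathbf R)$. Hence $\operatorname{conv}(\mathbf P)\subseteq\mathcal U\subseteq\mathcal A$, and
$$
I_{\rm val}:=\inf_{R\in\mathcal U}\mathrm{KL}(Q\Vert R)\ \ge\ I_{\rm ex}:=\inf_{R\in\mathcal A}\mathrm{KL}(Q\Vert R).
$$

**Theorem 4.3 (Optimal delay without labels).** Under Assumption 4.1, fix $\mathbf P$, $Q$ and the law of $S$. Let $\alpha\to0$ with $\nu=\nu_\alpha\ge L^3$, and let $\rho\in(0,\infty)$.

(a) If $\rho<I_{\rm val}$, Hull-$K$ satisfies $\mathbb P\{T\le L/\rho\}\to1$. If $\rho>I_{\rm val}$, every family of valid detectors satisfies $\mathbb P\{T\le L/\rho\}\to0$.

(b) If $\rho<I_{\rm ex}$, Det-$K$ satisfies $\mathbb P\{T\le L/\rho\}\to1$. If $\rho>I_{\rm ex}$, every family of exact detectors satisfies $\mathbb P\{T\le L/\rho\}\to0$.

In particular, $T/L$ converges in probability in $[0,\infty]$, to $1/I_{\rm val}$ for Hull-$K$ and to $1/I_{\rm ex}$ for Det-$K$.

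The proof is in Appendices B.5 and B.6. The lower bound in (b) needs only a valid detector whose alarm probability at each time is the same under all null laws. It therefore covers every valid rule computed from a stream of exactly i.i.d. uniform $p$-values.

### 4.3 The cost of exactness and of missing labels

**Corollary 4.4.** Under Assumption 4.1, the following hold.

(a) If $K\le2$, then $I_{\rm ex}=I_{\rm val}$.

(b) Suppose that the $P_k$ are linearly independent, and that $\mathbb P\{S_0=k\}>0$ and $\mathbb P\{S_1=k\mid S_0=k\}>1/2$ for every $k$. Then $\dim V=K$. Suppose also that
$$
\inf_{A:\,P_k(A)>0}\ \frac{\sum_{j\ne k}P_j(A)}{P_k(A)}=0\qquad\text{for every }k. \tag{5}
$$
Then $I_{\rm ex}=I_{\rm val}=\inf_{R\in\operatorname{conv}(\mathbf P)}\mathrm{KL}(Q\Vert R)$. This rate cannot be improved by a detector that knows $\mathbf P$ and $Q$ and must be valid only under the laws $\mathbf P_s$.

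(c) For $K=3$ and $|\mathcal X|=4$, there are sources, a Markov schedule and a law $Q$ with $I_{\rm val}>0=I_{\rm ex}$.

The condition on $S$ in (b) says that each source occurs and has mean dwell time above two. The conditions on $\mathbf P$ hold for nondegenerate Gaussian sources with a common covariance and affinely independent means. For such streams, Det-$K$ has no labels, no model and an exactly known run length, yet it matches the oracle to first order. In the example of (c), the decisions of every exact detector remain i.i.d. Bernoulli$(\alpha)$ after the change.

**Remark 4.5 (A small labeled sample does not help).** For $K=\dim V=2$, the lower bound in Theorem 4.3(a) still holds if the detector also receives $o(L)$ labeled prompts. So with two sources and a fixed calibration sample, the best rate that online data allow is the distance from $Q$ to the probability measures on the *line* through $P_1$ and $P_2$.

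### 4.4 A budget for exact $p$-values

Outside confirmations, Det-$K$ does not react to the current prompt. Ordinary conformal $p$-values react at every step. The next result shows that this cannot be achieved in general for $K\ge2$.

**Theorem 4.6 (Sensitivity budget).** Fix $\mathbf P$, a schedule $s\in[K]^m$, two indices $j\ne k$, and a set $\mathcal T\subseteq\{t:s_t=j\}$. Let $(p_t)_{t\in\mathcal T}$ be randomized functions of $X_{1:m}$. Suppose that they are uniform on $[0,1]$ and pairwise independent under every null law whose schedule agrees with $s$ outside $\mathcal T$.

Starting from $\mathbf P_s$, redraw $X_t$ alone from $Q$. Let $\kappa_t$ be the total variation distance between the resulting law of $p_t$ and the uniform law. If $n_k=\#\{t:s_t=k\}$ and both divergences below are finite, then
$$
\sum_{t\in\mathcal T}\kappa_t^2\ \le\ n_k\,\chi^2(P_k\Vert P_j)\,\chi^2(Q\Vert P_k). \tag{6}
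$$

The proof is in Appendix B.8. The procedure may know all labels outside $\mathcal T$, so labeled calibration data are covered.

The bound has two consequences. First, suppose source $k$ appears only in a calibration sample. Then only $O(n_k)$ of the $p$-values along a stream from source $j$ can have sensitivity above a fixed level, however long the stream is. Second, suppose sources $j$ and $k$ are equally frequent and $\mathcal T=\{t:s_t=j\}$. Then the average of $\kappa_t^2$ is at most $\chi^2(P_k\Vert P_j)\chi^2(Q\Vert P_k)$, which is small when the two sources are close.

## 5 Conclusion

An unlabeled stream can calibrate a multi-source detector, and it can do so exactly. Under ergodic switching and a late change, the optimal first-order delay is set by a nonnegative-rank condition for valid detectors and by a rank condition for exact ones.

The results have three limits. The detectors use infinite mixtures, and we make no claim of computational efficiency. The delay statements hold in probability, not in expectation. Finally, the null does not cover an attacker whose choice of source depends on the content of earlier prompts.

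## References

Banerjee, T. and Veeravalli, V. V. (2013). Data-efficient quickest change detection in minimax settings. *IEEE Transactions on Information Theory* 59.

Bhattacharyya, S. and Ramdas, A. (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.

Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. *Journal of Machine Learning Research* 11.

Brandão, F., Harrow, A., Lee, J. and Peres, Y. (2013). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. arXiv:1308.6702.

Cohen, J. E. and Rothblum, U. G. (1993). Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra and its Applications* 190.

Henry, M., Kitamura, Y. and Salanié, B. (2014). Partial identification of finite mixtures in econometric models. *Quantitative Economics* 5.

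Kasahara, H. and Shimotsu, K. (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. *Journal of the Royal Statistical Society B* 76.

Kong, Y. (2020). Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory* 44.

Lardy, T. and Pérez-Ortiz, M. F. (2024). Anytime-valid tests of group invariance through conformal prediction. arXiv:2401.15461.

Larsson, M., Ramdas, A. and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Annals of Statistics* 53.

Qian, X., Cui, Y., Lin, Y., Wu, J. and Xing, Y. (2026). Detecting unseen jailbreak sources: A multi-source conformal detection perspective. arXiv:2610.09167.

Ram, A. and Ramdas, A. (2026). Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218.

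Sagan, B. (2001). *The Symmetric Group*, 2nd edition. Springer.

Saha, A. and Ramdas, A. (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Annals of Mathematical Statistics* 29.

Yang, Y. and Jin, Y. (2026). Multi-distribution robust conformal prediction. arXiv:2601.02998.

Zhang, Z., Ramdas, A. and Wang, R. (2024). On the existence of powerful p-values and e-values for composite hypotheses. *Annals of Statistics* 52.

## A Additional Theoretical Results

**Lemma A.1 (Duality).** Let $\mathbf R\in\mathcal P^K$, and let $b$ range over positive continuous functions on $\mathcal X$.

(a) $\sup\{Q\log b:R_kb\le1\ \forall k\}\ge\inf_{R\in\operatorname{conv}(\mathbf R)}\mathrm{KL}(Q\Vert R)$.

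(b) If the $R_k$ are linearly independent, then $\sup\{Q\log b:R_kb=1\ \forall k\}\ge\inf_{R\in\mathcal P\cap\operatorname{span}(\mathbf R)}\mathrm{KL}(Q\Vert R)$.

**Lemma A.2 (Determinant bets).** For all inputs, the bet (3) satisfies
$$
0<\frac{1+\omega(F_{[m]})\,g(y)}{1+\delta}\le e(y)\le1+B. \tag{7}
$$
If the prompts of a reference block $H$ and a further prompt $Y$ jointly follow a null law, then $\mathbb E\,e_\beta(H,Y)=1$ for every $\beta$.

**Lemma A.3 (Capping).** Let $\Lambda\ge1$, $a\in(0,1)$, $M_0=1$ and $0<M_i\le\Lambda M_{i-1}$. Put $u(z)=1-(1+z)^{-1/\Lambda}$ and $C_0=a$. Define
$$
C_i=C_{i-1}+z\,u'(z)\,(M_i/M_{i-1}-1),\qquad z=u^{-1}(C_{i-1}).
$$
Then $C_i\in(0,1)$ and $C_i\ge1-(aM_i)^{-1/\Lambda}$. If $M$ is a martingale, so is $C$.

The last result is not used in the other proofs. It shows that alternation, as in a determinant, is the only source of exact identities.

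**Proposition A.4.** A bounded measurable $\psi:\mathcal X^m\to\mathbb R$ has mean zero under every null law if and only if it is a finite sum of bounded measurable functions, each alternating in some $K+1$ of its arguments.

## B Proofs

The process $Z$, taken jointly with independent fair bits, is ergodic. This holds because it is a factor of the product of an ergodic process and an i.i.d. process.

### B.1 Proof of Lemma A.1

For $y\in\mathbb R^K$, let $\Phi(y)$ be the supremum of $Q\log b$ subject to $R_kb\le y_k$ in case (a), and to $R_kb=y_k$ in case (b). The function $\Phi$ is concave on the convex set of feasible $y$.

The point $\mathbf 1$ is interior to this set. In case (b), this holds because $h\mapsto(R_kh)_k$ maps the continuous functions onto $\mathbb R^K$. We may assume $\Phi(\mathbf 1)<\infty$. Then $\Phi$ has a supergradient $a$ at $\mathbf 1$. Since $\Phi(\lambda\mathbf 1)=\Phi(\mathbf 1)+\log\lambda$, we have $\sum_ka_k=1$. With $R=\sum_ka_kR_k$, the supergradient inequality gives
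$$
Q\log b-Rb+1\le\Phi(\mathbf 1)\qquad\text{for all }b.
$$

Take $b=1+\lambda h$ with $h\ge0$ continuous and let $\lambda\to\infty$. This gives $Rh\ge0$, so $R\in\mathcal P$. In case (a), $\Phi$ is nondecreasing, so also $a\ge0$. By the Donsker–Varadhan formula, the supremum over $b$ of the left side is $\mathrm{KL}(Q\Vert R)$. ∎

### B.2 Proof of Lemma A.2

The Cauchy–Binet formula gives $\Delta_{[m]}=\sum_{|J|=K}\Delta_J$. For $|J|=K$,
$$
\Delta_J(y)=m^{-K}\det\big((w_i)_{i\in J}\big)\,\det\big((\phi(x_i))_{i\in J},\phi(y)\big). \tag{8}
$$

**Bounds.** By (8), $\sum_{|J|=K}|\Delta_J|\le(K+1)!\,B^{2K+1}$. Deleting $K$ points changes $\omega(F_{[m]})$ by at most $KB^2/(m\epsilon)$. Hence
$$
|\Gamma-\omega(F_{[m]})\Delta_{[m]}|\le K(K+1)!\,B^{2K+3}/(m\epsilon).
$$
If $\omega(F_{[m]})>0$, each entry of $F_{[m]}$ is within $2\epsilon\le1$ of the corresponding entry of $(I_K,0)$. Replacing $F_{[m]}$ by $(I_K,0)$ turns $\Delta_{[m]}$ into $g$. It changes each of the $(K+1)!$ terms of the determinant by at most $K2^KB\epsilon$. Therefore $|\Gamma-\omega(F_{[m]})g|\le\delta$, which gives (7).

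**Mean.** Condition on the bits and on the non-isolated prompts. The neighbors of an isolated index are not isolated, so all weights are now constants. Only isolated prompts enter the matrices $F_J$. These prompts and $Y$ remain independent, with their original laws.

Hence $\omega(F_{[m]\setminus J})$ is independent of $\Delta_J(Y)$. If $J$ contains a non-isolated index, then $\Delta_J=0$. Otherwise, the last determinant in (8) has $K+1$ independent columns, so its mean is the determinant of their means. Two of these means coincide. Thus $\mathbb E\,\Gamma(Y)=0$. ∎

### B.3 Proof of Lemma A.3

The function $u$ is an increasing concave bijection from $(0,\infty)$ onto $(0,1)$. Suppose $C_{i-1}=u(z)$. Since $zu'(z)<(1-u(z))/\Lambda$, we have $C_i<1$. By concavity, $C_i\ge u(zM_i/M_{i-1})>0$.

Induction gives $u^{-1}(C_i)\ge u^{-1}(a)M_i$. Since $u(z)\le z$, we have $u^{-1}(a)\ge a$. Hence $C_i\ge u(aM_i)\ge1-(aM_i)^{-1/\Lambda}$. Finally, each increment of $C$ is a bounded predictable multiple of $M_i/M_{i-1}-1$. ∎

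### B.4 Proof of Theorem 4.2

Fix a null law $\mathbf R_s$.

**Hull-$K$.** In the $j$th term of (2), group the factors by $t$ modulo $r_j$. Within a group, the windows are disjoint, so the product of the ratios has mean at most one. Hölder's inequality then gives $\mathbb E\,E^{\mathbf R}\le1$. By independence,
$$
\mathbb E\,G\le1\quad\text{on any two disjoint stretches of the stream.} \tag{9}
$$
Markov's inequality and a union bound over $d$ give validity.

**One confirmation.** Suppose its reference blocks and prompts jointly follow a null law. By Lemma A.2, $M$ is a positive martingale with $M_j\le\Lambda M_{j-1}$. Conditionally on the pairs used up to time $\sigma$, the same holds for $M'$.

We have $a_jM_{j\wedge\sigma}\le\Lambda/L^4$ for all $j$. By (1), this gives $C_0<1$ and
$$
\sum_{j\le n}q_j\le n\Lambda/L^4+(1-1/L)\le1 .
$$
Hence $\mathbb P\{\tau=j\}=\mathbb E\,q_j$. On $\{\sigma=j-\ell\}$, Lemma A.3 shows that the conditional mean of $q_j$ at time $\sigma$ is $a_jM_\sigma$. By optional stopping,
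$$
\mathbb P\{\tau=j\}=a_j\,\mathbb E\,M_{j\wedge\sigma}=\alpha(1-\alpha)^{j-1},\qquad j\le n.
$$
The outputs after $\tau$ are fresh Bernoulli bits. So all $n$ outputs are i.i.d. Bernoulli$(\alpha)$.

**The whole stream.** Call a prompt *revealed* once it has arrived in an odd block or has been assigned to a confirmation. Which prompts are revealed next is determined by those already revealed. Given the revealed prompts and the randomness used so far, the other prompts are therefore independent with their original laws.

Consider a confirmation started at time $t$. By (1), its reference blocks lie after time $t-N+n$, when all earlier confirmations had ended. They are even blocks, so they have not been revealed before. Thus its outputs are i.i.d. Bernoulli$(\alpha)$ given everything used earlier.

The sequence $(D_t)$ is a concatenation of such pieces and single fresh bits, and the type of each piece is decided before it starts. Hence $(D_t)$ is i.i.d. Bernoulli$(\alpha)$. ∎

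### B.5 Proof of the lower bounds in Theorem 4.3

**Step 1: the law of $Z_{1:m}$ lies in $V^{\otimes m}$.** Choose a basis $v_1,v_2,\ldots$ of $\operatorname{span}(\mathbf P)$ that begins with a basis of $V$. Choose bounded functions $h_j$ with $v_ih_j=\mathbb I\{i=j\}$. The law of $Z_{1:m}$ lies in $\operatorname{span}(\mathbf P)^{\otimes m}$, and its coefficient on $v_{i_1}\otimes\cdots\otimes v_{i_m}$ is $\mathbb E\prod_th_{i_t}(Z_t)$.

Suppose some $i_t>\dim V$. By stationarity, this coefficient equals $\mu_hh_{i_t}$, where $h$ is the product of the other factors. It vanishes because $\mu_h\in V$.

**Step 2: laws that cannot raise the alarm rate.** Let $\mathbb P_R$ be the law in Assumption 4.1 with $R$ in place of $Q$.

If $R\in\mathcal U$, the law of $X_{1:t}$ under $\mathbb P_R$ is a convex combination of null laws. So a valid detector has $\mathbb P_R\{D_t=1\}\le\alpha$.

Now let $R\in\mathcal A$. Taking $h\ge0$ shows that $V$ is spanned by probability measures. Hence some $\mathbf R\in\mathcal P^K$ spans $V+\mathbb RR$. By Step 1, the law of $X_{1:t}$ under $\mathbb P_R$ is a linear combination of the laws $\mathbf R_s$. Comparing total masses shows that the coefficients sum to one. So an event determined by time $t$ that has the same probability under all null laws also has that probability under $\mathbb P_R$. In particular, an exact detector has $\mathbb P_R\{D_t=1\}=\alpha$.

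**Step 3: change of measure.** In either case, choose $R$ in the relevant set and $\rho'$ with $\mathrm{KL}(Q\Vert R)<\rho'<\rho$. Put $d=\lfloor L/\rho\rfloor$. By Step 2, $\mathbb P_R\{T\le d\}\le d\alpha$. Therefore
$$
\mathbb P_Q\{T\le d\}\le e^{\rho'd}\,d\alpha+\mathbb P_Q\Big\{\sum_{i=1}^d\log\frac{dQ}{dR}(X_{\nu+i})>\rho'd\Big\}.
$$
The first term tends to zero because $\rho'<\rho$. The second does so by the law of large numbers. ∎

### B.6 Proof of the upper bounds in Theorem 4.3

In Steps 1 and 4, $Y_1,Y_2,\ldots$ are i.i.d. from $Q$.

**Step 1: growth of $G$.** Let $0<\rho<I_{\rm val}$. We show that, for some $c>0$,
$$
\mathbb P\big\{G(Z_{1:m},Y_{1:d})\ge\min(e^{cm},e^{\rho d})\big\}\to1\qquad(m,d\to\infty). \tag{10}
$$

Suppose $\mathbf R\notin\mathcal I$. For some $r$, the law of $Z_{1:r}$ lies outside the compact convex set $\operatorname{conv}\{\mathbf R_s:s\in[K]^r\}$. By separation, there is a continuous $h$ with $\mathbb E\,h(Z_{1:r})>0=\max_s\mathbf R_sh$. For small $\lambda>0$, we then have $\mathbb E\log(1+\lambda h(Z_{1:r}))>0$. By density, some $j$ satisfies
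$$
\mathbb E\log b_j(Z_{1:r_j})-\log\max_s\mathbf R_sb_j>0 .
$$

Suppose instead that $\mathbf R\in\mathcal I$. Then $\operatorname{conv}(\mathbf R)\subseteq\mathcal U$. By Lemma A.1(a) and density, some $j$ with $r_j=1$ satisfies
$$
Q\log b_j-\log\max_kR_kb_j>\rho .
$$

Each strict inequality holds with a uniform margin on a neighborhood of $\mathbf R$. Finitely many of these neighborhoods cover $\mathcal P^K$. Apply the ergodic theorem to the corresponding finitely many functions $\log b_j$. With probability tending to one, $E^{\mathbf R}(Z_{1:m})\ge2e^{cm}$ throughout the neighborhoods of the first kind, for some $c>0$. Likewise, $E^{\mathbf R}(Y_{1:d})\ge2e^{\rho d}$ throughout those of the second kind. Since $b_1\equiv1$ gives $E^{\mathbf R}\ge1/2$ always, (10) follows.

**Step 2: delay of Hull-$K$.** Apply (10) with some $\rho'\in(\rho,I_{\rm val})$, $m=n$ and $d=\lfloor L/\rho\rfloor$. For large $L$, both $e^{cn}$ and $e^{\rho'd}$ exceed $n/\alpha$. By stationarity, $\mathbb P\{D_{\nu+d}=1\}\to1$.

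**Step 3: a nearly optimal probe.** Let $0<\rho<I_{\rm ex}$. Then $\dim V=K$, so the $P_k$ are linearly independent and span $V$.

The measures $\mu_h$ with continuous $h$ form a dense subspace of $V$, because continuous functions are dense in $L^1$. As $V$ is finite-dimensional, they exhaust $V$. So there are $r$ and a continuous $w=(w^1,\ldots,w^K)$ with $\mu_{w^k}=P_k$.

Choose a continuous $f=(f^1,\ldots,f^K)$ with $P_kf^j=\mathbb I\{j=k\}$. By Lemma A.1(b), choose a continuous $g>-1$ with $P_kg=0$ for all $k$ and $Q\log(1+g)>\rho$. Then
$$
\bar F:=\mathbb E\big[w(Z_{-r:-1},Z_{1:r})\,\phi(Z_0)^\top\big]=(I_K,0).
$$
Now choose a small rational $\epsilon$, and then approximate $w,f,g$ uniformly. This gives a listed probe $\beta$ for which
$$
\Vert\bar F-(I_K,0)\Vert_{\max}<\epsilon,\qquad Q\log(1+g)-c_KB\epsilon>\rho .
$$
The probe does not depend on $\alpha$, so $1+B\le\Lambda$ for large $L$.

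**Step 4: growth of $M$.** Let $H_1,\ldots,H_d$ be reference blocks taken from $Z$ at deterministic positions. Call a block *bad* if $\omega(F_{[\ell]})<1$ for probe $\beta$.

An interior index is isolated with probability $2^{-2r-1}$. So the ergodic theorem gives $F_{[\ell]}\to\bar F$ in probability as $\ell\to\infty$. By stationarity, all blocks have the same probability of being bad, and this probability tends to zero. By Markov's inequality, the fraction $\eta$ of bad blocks tends to zero in probability.

By (7) and concavity, $\log e_\beta\ge\omega(F_{[\ell]})\log(1+g)-\delta$. Hence
$$
\frac1d\log M_d\ge\frac1d\sum_{i=1}^d\log(1+g(Y_i))-\delta-\eta\,\Vert\log(1+g)\Vert_\infty-\frac{\beta\log2}d .
$$
Since $\delta\to c_KB\epsilon$, we conclude that for every $\rho\in(0,I_{\rm ex})$,
$$
\mathbb P\{M_d\ge e^{\rho d}\}\to1\qquad(L,d\to\infty). \tag{11}
$$

**Step 5: a confirmation starts promptly.** The pre-change stream is a mixture of null laws. By (9), the probability of a signal during $(\nu-N,\nu]$ is at most $N/L^4\to0$.

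Let $\mathsf X_i$ be the first odd block that lies entirely after $\nu$. It ends by time $\nu+3\ell$, and all blocks up to $\mathsf X_{i-3}$ precede the change. We have $I_{\rm val}\ge I_{\rm ex}>0$ and $\ell/\log L\to\infty$. So by (10), the screen signals at block $i$ with probability tending to one.

Since $\nu\ge N$, with probability tending to one a confirmation starts after time $\nu$, at the end of block $i-2$ or block $i$. In both cases, its reference blocks precede the change and its prompts follow it.

**Step 6: the confirmation succeeds.** There are at most two candidate starting times, and they are deterministic. By a union bound, it suffices to analyze a confirmation run from either one, regardless of the screen.

Fix $\rho'\in(\rho,I_{\rm ex})$ and put $d=\lceil L/\rho'\rceil$. Then $d+\ell\le n$ for large $L$. By (11), $\sigma\le d$ with probability tending to one. The prompts after the stopping time $\sigma\wedge d$ are again i.i.d. from $Q$. So (11) also gives $M'_\ell\ge e^{\rho\ell}$ with probability tending to one.

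On these events, $C_0\ge(1-\alpha)^nL^{-4}\ge L^{-5}$ for large $L$. Lemma A.3 then gives
$$
C_\ell\ge1-\exp\Big\{-\frac{\rho\ell-5\log L}{\log L}\Big\}\to1 .
$$
Thus $q_{\sigma+\ell}\to1$, and $\tau\le d+\ell$ with probability tending to one. It follows that $T\le d+4\ell\le L/\rho$ with probability tending to one. ∎

### B.7 Proofs of Corollary 4.4 and Remark 4.5

**Part (a).** For $K=1$, we have $\mathcal U=\mathcal A=\{P_1\}$. Let $K=2$.

If $\dim V=1$, Step 1 of Appendix B.5 shows that $Z$ is i.i.d. from some $P$. Then $(P,R)\in\mathcal I$ for every $R$, so $\mathcal U=\mathcal P=\mathcal A$.

If $\dim V=2$, then $\mathcal A$ is a closed segment containing $P_1$ and $P_2$. Its endpoints form an element of $\mathcal I$, so $\mathcal U=\mathcal A$.

**Part (b).** Choose bounded $h_k$ with $P_jh_k=\mathbb I\{j=k\}$. Taking $h=h_k(Z_{-1})$ shows that $\sum_j\mathbb P\{S_{-1}=k,S_0=j\}P_j\in V$. The matrix of coefficients is strictly diagonally dominant, hence invertible. So $\dim V=K$.

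Let $R=\sum_ja_jP_j\in\mathcal P$. Divide $R(A)\ge0$ by $P_k(A)$ and use (5) to obtain $a_k\ge0$. Thus $\mathcal A=\operatorname{conv}(\mathbf P)$. For $R\in\operatorname{conv}(\mathbf P)$, Appendix B.5 uses validity only under the laws $\mathbf P_s$. This gives the oracle bound.

For the Gaussian example, choose a linear functional whose maximum over the means is attained only at the $k$th mean. Its remote upper half-spaces verify (5), and (5) implies linear independence.

**Part (c).** On $\{1,2,3,4\}$, let $P_k$ be uniform on $\{k,k+1\}$ for $k=1,2,3$. Let $Q$ be uniform on $\{4,1\}$. Let $S$ be the symmetric stationary Markov chain with switching probability $\eta\in(0,1/2)$.

By (b), $\dim V=3$. The set $\mathcal A$ is a square with vertices $P_1,P_2,P_3$ and $Q=P_1-P_2+P_3$. So $I_{\rm ex}=0$. By Step 2 of Appendix B.5, the change does not alter the law of the decisions of any exact detector.

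For $\mathbf R\in\mathcal I$, the triangle $\operatorname{conv}(\mathbf R)$ lies in this square. It contains the conditional law of $Z_3$ given $(Z_1,Z_2)=(k,k+1)$, which tends to $P_k$ as $\eta\to0$. If it also contained $Q$, it would cover almost all of the square for small $\eta$. But a triangle inside a square covers at most half of its area. Hence $Q\notin\mathcal U$ for small $\eta$.

The set $\mathcal I$ is closed, because mixtures of the $\mathbf R_s$ depend continuously on $\mathbf R$ and on weights in a compact simplex. So $\mathcal U$ is compact, and Pinsker's inequality gives $I_{\rm val}>0$.

**Remark 4.5.** Let $R_1^*,R_2^*$ be the endpoints of $\mathcal A$, in the order $R_1^*,P_1,P_2,R_2^*$. For $\eta\in(0,1)$, put $R_k=(1-\eta)R_k^*+\eta P_k$. Then $\mathbf R\in\mathcal I$.

For each $R\in\mathcal A$, some $R'\in\operatorname{conv}(\mathbf R)$ satisfies $R'\ge(1-\eta)R$. Hence $\mathrm{KL}(Q\Vert R')\le\mathrm{KL}(Q\Vert R)-\log(1-\eta)$. Since $P_k\le R_k/\eta$, the likelihood ratio of the labeled sample under $\mathbf P$ against $\mathbf R$ is at most $e^{o(L)}$. Step 3 of Appendix B.5 applies to $R'$ with this extra factor. Now let $\eta\to0$. ∎

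### B.8 Proof of Theorem 4.6

For $t\in\mathcal T$, choose a Borel set $A_t\subseteq[0,1]$ such that $\psi_t=\mathbb I\{p_t\in A_t\}-\operatorname{Leb}(A_t)$ has mean $\kappa_t$ when $X_t$ is redrawn from $Q$. Let $\mathbb E$ refer to $\mathbf P_s$, and put
$$
u_t=\frac{dP_k}{dP_j}(X_t)-1,\qquad v_r=\frac{dQ}{dP_k}(X_r)-1,\qquad W=\sum_{r:\,s_r=k}v_r .
$$

For $\lambda\in[0,1]$, replace source $k$ by $P_k^\lambda=(1-\lambda)P_k+\lambda Q$. Let $\Psi_t(\lambda,\mu)$ be the mean of $\psi_t$ when, in addition, $X_t$ is drawn from $\mu$. Both $\mu=P_j$ and $\mu=P_k^\lambda$ give null laws of the permitted kind. By linearity in $\mu$,
$$
\Psi_t(\lambda,P_j)=0,\qquad(1-\lambda)\Psi_t(\lambda,P_k)+\lambda\Psi_t(\lambda,Q)=0 .
$$
The first identity gives
$$
\Psi_t(\lambda,P_k)=\mathbb E\Big[\psi_tu_t\prod_{r:\,s_r=k}(1+\lambda v_r)\Big].
$$
The second is an identity between polynomials in $\lambda$. Its constant term gives $\Psi_t(0,P_k)=0$. Its linear term then gives
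$$
\kappa_t=-\mathbb E[\psi_tu_tW].
$$

For distinct $t,t'\in\mathcal T$, the quantity $\mathbb E[\psi_tu_t\psi_{t'}u_{t'}]$ is a signed sum of the means of $\psi_t\psi_{t'}$ under four null laws. These assign source $j$ or $k$ to each of $t$ and $t'$. All four means vanish, so the variables $\psi_tu_t$ are orthogonal.

Also, $\mathbb E(\psi_tu_t)^2\le\chi^2(P_k\Vert P_j)$ and $\mathbb EW^2=n_k\chi^2(Q\Vert P_k)$. By the Cauchy–Schwarz inequality,
$$
\sum_t\kappa_t^2=-\mathbb E\Big[W\sum_t\kappa_t\psi_tu_t\Big]\le\Big(n_k\,\chi^2(Q\Vert P_k)\,\chi^2(P_k\Vert P_j)\sum_t\kappa_t^2\Big)^{1/2}.
$$
This proves (6). ∎

### B.9 Proof of Proposition A.4

Among any $K+1$ arguments, two share a source. Swapping them preserves the null law and changes the sign of an alternating function. This proves sufficiency.

Conversely, partition $[m]$ into at most $K$ nonempty sets $J_k$, and fix $x\in\mathcal X^m$. Integrate $\psi$ with each coordinate in $J_k$ given the measure $\sum_{i\in J_k}\theta_i\delta_{x_i}$. By normalization, the result vanishes for all positive $\theta$, so it is the zero polynomial. Its coefficient of $\theta_1\cdots\theta_m$ is the sum of $\psi(\pi x)$ over all permutations $\pi$ that preserve each $J_k$.

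The same holds for every permuted copy of $\psi$. These copies span a finite-dimensional representation of the symmetric group. It therefore has no nonzero vector fixed by a Young subgroup with at most $K$ blocks.

We use two standard facts about the irreducible representation with a given Young diagram (Sagan, 2001, Chapter 2). It contains a nonzero vector fixed by the row group. It is also spanned by polytabloids, each of which is alternating in the entries of its first column. By the first fact, every irreducible component of our representation has more than $K$ rows. By the second, $\psi$ is a sum of functions alternating in $K+1$ arguments. ∎
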